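# More groups can hurt: limits to borrowing in Bernoulli-thinned Dirichlet process mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much information a thinned dependent Dirichlet process can borrow across groups. The model is the Gaussian mixture with Bernoulli thinning, fixed concentration and independent thinning probabilities. The data are $G$ samples of size $n$ from one finite Gaussian mixture with at least two components, and the risk is the posterior expected squared Cramér–von Mises error of a group-specific distribution. Once $G$ exceeds a multiple of $n\log n$, the risk has exact order $\{\log G/(Gn^2)\}^{1/3}$, under a moment condition met by the default $\mathrm{Beta}(3,3)$ prior. For every law of the thinning probabilities, adding groups of the same size can multiply the risk by an unbounded factor. With two components and thinning probabilities of at least $1/2$, a constant-factor increase in $G$ multiplies it by at least a constant times $\sqrt{n/\log n}$. Clustering has the same threshold: the average number of posterior clusters per group is $o(n)$ when $G\ll n\log n$, and of order $n$ when $G\gg n\log n$. Giving all groups a single beta-distributed thinning probability beats the cube-root rate and keeps the number of clusters logarithmic.

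## 1 Introduction

Dependent nonparametric priors are meant to let each of several samples benefit from the others. Many constructions have followed the dependent Dirichlet process (DDP) of MacEachern (2000), including the hierarchical Dirichlet process (Teh et al., 2006) and its atom-skipping variant (Bi and Ji, 2023). Franzolini et al. (2025) give a common framework. Much is known about their prior correlations and supports (Barrientos et al., 2012), and less about the gain they deliver a posteriori. Nguyen (2016) and Catalano et al. (2022) obtain upper bounds on contraction rates for hierarchical Dirichlet mixtures. On the negative side, Camerlenghi et al. (2019) show that one tie across samples forces a nested process to pool them. For a single sample from a finite mixture, a Dirichlet process (DP) mixture is inconsistent for the number of components (Miller and Harrison, 2014). For location kernels, however, Ascolani (2026) proves that the superfluous clusters hold a vanishing fraction of the data.

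D'Angelo, Nipoti and Ongaro (2025) proposed the thinned-DDP, in which each group keeps a random subset of the stick-breaking variables of a parent DP. They prove full weak support and bound the prior expected number of clusters. Their simulations place the posterior uncertainty between those of complete pooling and no pooling. We ask how close to complete pooling the model can come in the most favorable case, when all groups have the same distribution.

The answer changes at $G\asymp n\log n$, where $G$ is the number of groups and $n$ their common size. For data from a finite Gaussian mixture with at least two components, we find the exact contraction rate above this threshold, under a moment condition on the thinning probabilities. We also show that the posterior can be much less accurate just above the threshold than below it, and that well above it each sample typically breaks into order $n$ clusters. We are not aware of earlier posterior rates for the thinned-DDP. The lower bounds rest on a Littlewood–Offord inequality for thinned sticks, which adapts the antichain argument of Erdős (1945). We pass from prior to posterior bounds through the marginal likelihood, following Barron (1998), Zhang (2006) and Castillo (2008).

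Section 2 gives the rate and the failure of monotonicity in $G$. Section 3 concerns the number of clusters, and Section 4 a modified prior. All proofs are in the Supplementary Material.

## 2 The posterior risk of thinned-DDP mixtures

Let $\phi(\cdot\mid\theta)$ be the Gaussian density with parameter $\theta=(\mu,\sigma^2)$. The parent $\eta=(v_j,\theta_j)_{j\ge1}$ consists of independent variables $v_j\sim\mathrm{Beta}(1,\alpha)$, called sticks, and $\theta_j\sim P_0$. Given $\eta$, the groups $g=1,\dots,G$ are generated independently by

$$
\begin{gathered}
\pi_g\sim H,\qquad \ell_{j,g}\mid\pi_g\overset{\rm iid}{\sim}\mathrm{Bern}(\pi_g),\qquad \omega_{j,g}=\ell_{j,g}v_j\prod_{h<j}(1-\ell_{h,g}v_h),\\
\Pr(z_{i,g}=j\mid\omega)=\omega_{j,g},\qquad y_{i,g}\mid z_{i,g}\sim\phi(\cdot\mid\theta_{z_{i,g}}),\qquad\text{independently for } i=1,\dots,n.
\end{gathered}\tag{1}
$$

Group $g$ thus has density $f_g=\sum_j\omega_{j,g}\phi(\cdot\mid\theta_j)$, with distribution function $F_g$. We assume that $\alpha>0$ is fixed, that $P_0$ has a positive continuous density on $\mathbb R\times(0,\infty)$, and that $H$ is a distribution on $(0,1)$, possibly degenerate. D'Angelo et al. (2025) use a normal-inverse gamma $P_0$ and $H=\mathrm{Beta}(3,3)$.

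Throughout, $n,G\ge2$ and the observations are in fact independent draws from

$$f_0=\sum_{m=1}^k w_m\,\phi(\cdot\mid\theta^0_m),\qquad k\ge2,\tag{2}$$

with positive weights and distinct $\theta_m^0$. Let $F_0$ be the corresponding distribution function and $\|\cdot\|$ the norm of $L^2(F_0)$. We write $\mathbb P$ and $\mathbb E$ for the law obtained by drawing the data from (2) and then all latent quantities from the posterior. Positive constants $c,C$ may depend on the prior and on $f_0$, but never on $n$ or $G$. They may change between occurrences.

**Definition 1.** The loss and the posterior risk are

$$L=\frac1G\sum_{g=1}^G\|F_g-F_0\|^2,\qquad R(n,G)=\mathbb E[L].$$

For comparison, the empirical distribution function has mean squared error $1/(6n)$ for one group, and $1/(6nG)$ for the pooled data. Since $\|F_g-F_0\|$ is at most the total variation distance, our lower bounds also hold for that distance. They concern the whole posterior distribution, and are not statements about its mean. Set

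$$\kappa=\frac{G}{n\log G}.$$

Then $\kappa\to\infty$ if and only if $G/(n\log n)\to\infty$.

**Proposition 1.** *There are constants $\kappa_0,c,C$ such that the following hold whenever $\kappa\ge\kappa_0$.*

*(i) For any $H$, $\;R(n,G)\ge c/(n\kappa)$.*

*(ii) If $\int\pi^{-2\gamma}H(d\pi)<\infty$ for some $\gamma>1$, then*

$$c\left(\frac{\log G}{Gn^2}\right)^{1/3}\le R(n,G)\le C\left(\frac{\log G}{Gn^2}\right)^{1/3}.\tag{3}$$

*In case (ii), for each $\varepsilon>0$ the constants can be chosen so that $L$ itself lies between these bounds with $\mathbb P$-probability at least $1-\varepsilon$.*

The moment condition holds for a fixed thinning probability, and for $H=\mathrm{Beta}(a_\pi,b_\pi)$ with $a_\pi>2$. The rate in (3) equals $n^{-1}\kappa^{-1/3}$. Pooling improves on a single sample by a factor $G$, whereas the thinned-DDP improves on it by a factor of order $\kappa^{1/3}$. When $G$ is a large fixed multiple of $n\log n$, the gain is bounded.

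The intuition is that the model has two ways to make the groups agree. It can use a few large sticks and require every group to retain the right ones, at a cost of order $G$ in log prior probability. Or it can use about $N$ tiny sticks, so that thinning averages out. This costs $N\log G$, paid once for all groups. It leaves fluctuations of variance $1/N$, which cost a further $G(n/N)^2$ in log-likelihood. The best choice is $N=n\kappa^{1/3}$, with total cost $G\kappa^{-2/3}$. The second explanation therefore prevails as soon as $\kappa$ is a large constant, although its error is then still of order $1/n$.

### 2.1 The risk is not monotone in the number of groups

Smaller collections of groups can do better. For a given $G$, a risk of order $1/n$ occurs at only a bounded number of dyadic sample sizes in an exponentially long range.

**Proposition 2.** *For any $H$ there is a constant $C$ such that, for all $G$,*

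$$\sum_{t=2}^{2G}\big\{2^tR(2^t,G)\big\}^2\le C.$$

**Corollary 1.** *For any $H$ there are constants $B,c$ such that, for all large $G$, at least half of the powers of two $n\in[G,G^2]$ satisfy*

$$R\big(n,\lceil Bn\log n\rceil\big)\ge c\sqrt{\log n}\;R(n,G).$$

The experiment on the left contains the one on the right, together with many more samples from the same distribution. The corollary covers the default specification of D'Angelo et al. (2025). In the following special case the deterioration is polynomial, and takes place within a constant-factor range of $G$.

**Proposition 3.** *Let $k=2$ and $H([1/2,1))=1$. There are positive constants $b,B,c,C$ such that, for all large $n$,*

$$R(n,G)\le \frac{C\log n}{n\sqrt G}\qquad\text{whenever}\quad(\log n)^2\le G\le bn\log n.\tag{4}$$

*Moreover, with $G_-=\lfloor bn\log n\rfloor$ and $G_+=\lceil Bn\log n\rceil$,*

$$R(n,G_+)\ge c\sqrt{n/\log n}\;R(n,G_-),$$

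*and $R(n,G)>R(n,G_-)$ for every $G$ between $G_+$ and $c\,n^{5/2}/\sqrt{\log n}$.*

Ignoring logarithms, the risk falls to at most $n^{-3/2}$ as $G$ approaches $n$, and then rises to $n^{-1}$. At least $n^{5/2}$ groups are needed to recover the accuracy that was lost. We do not know whether (4) holds for general $k$ and $H$.

## 3 The posterior number of clusters

Let $K_g$ be the number of distinct values among $z_{1,g},\dots,z_{n,g}$. Each mixing measure is marginally a DP, so $K_g$ has prior mean of order $\log n$, whatever the value of $G$. This is the basis of the upper bound in Proposition 2 of D'Angelo et al. (2025). No such bound holds a posteriori.

**Proposition 4.** *Let $H$ be arbitrary.*

*(i) For all $n$ and $G$,*

$$\mathbb E\Big[\max_g K_g\Big]\le C\,\frac{G+\log n}{\log(2+G/\log n)}.$$

*In particular, $\mathbb E[\max_gK_g]=o(n)$ if $n\to\infty$ and $G/(n\log n)\to0$.*

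*(ii) There is $c>0$ such that, if $G/(n\log n)\to\infty$, then*

$$\mathbb P\Big(\frac1G\sum_{g=1}^GK_g\ge cn\Big)\to1.$$

Thus $n\log n$ is the exact order of the number of groups at which the within-group partitions fragment. The data have only $k$ components, and the fragmentation is caused by analyzing the samples jointly.

## 4 A common thinning probability

Under (1), each group pays separately for retaining the right sticks. If the groups share their thinning probability, a single value close to one pays for all of them. The mixing measures remain marginally DPs.

**Proposition 5.** *Modify (1) by setting $\pi_1=\dots=\pi_G=\pi$, with $\pi\sim\mathrm{Beta}(a_\pi,b_\pi)$ and $a_\pi,b_\pi>0$. Then, for data from (2) and $G\ge\log n$,*

$$R(n,G)\le\frac Cn\sqrt{\frac{\log(Gn)}{G}},\qquad \mathbb E\Big[\max_gK_g\Big]\le C\log(Gn).$$

For large $\kappa$, this bound on the risk is of the order of the $3/2$ power of the rate in (3). The result concerns identical groups, and we make no claim about this modification for heterogeneous ones.

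All our statements refer to the exact, untruncated posterior, and the constants are not optimized. They do not conflict with the numerical findings of D'Angelo et al. (2025), which involve at most twelve groups.

---

# Supplementary Material

## A Auxiliary results

### A.1 From the prior to the posterior

Let $\Pi$ be the joint law of the data and the latent quantities under the Bayesian model. Let $\bar f(y)$ be the marginal density of the data under $\Pi$, and put $f_0(y)=\prod_{i,g}f_0(y_{i,g})$. The laws $\mathbb P$ and $\Pi$ agree conditionally on the data. Hence $d\mathbb P/d\Pi=f_0(y)/\bar f(y)$, and

$$D=D(n,G):=\mathrm{KL}(\mathbb P\,\|\,\Pi)=\mathbb E\log\{f_0(y)/\bar f(y)\}.$$

For bounded $\Psi$, Jensen's inequality gives the Donsker–Varadhan bound

$$\mathbb E\Psi\le D+\log E_\Pi e^{\Psi}.\tag{A1}$$

Taking $\Psi=\mathbb I_{\mathcal B}\log\{1/\Pi(\mathcal B)\}$ for an event $\mathcal B$ yields

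$$\mathbb P(\mathcal B)\le\frac{D+\log2}{\log\{1/\Pi(\mathcal B)\}}.\tag{A2}$$

Define $U_{i,g}=\mathbb I_{\{y_{i,g}\le\,\cdot\,\}}-F_0\in L^2(F_0)$, so that $\|U_{i,g}\|\le1$, and

$$T_g=\frac1n\sum_{i\ne i'}\langle U_{i,g},U_{i',g}\rangle,\qquad T=\sum_gT_g.$$

**Lemma A1.** *We have $\mathbb ET=0$ and $\mathbb ET^2\le2G$. For $0<\lambda\le\lambda_0:=2^{-9}$,*

$$E_\Pi\big[e^{-\lambda T}\mid\eta,f_1,\dots,f_G\big]\le\exp\{2G\lambda^2-\lambda nGL/8\}.$$

*Proof.* Consider one sample from a distribution function $F$, and put $x=n\|F-F_0\|^2$. If $\bar U$ is the mean of the $U_{i,g}$, then $T_g\ge n\|\bar U\|^2-1\ge-1$. Also

$$ET_g=\frac{n-1}{n}\,x\ge \frac x2,\qquad ET_g^2\le x^2+4x+2.$$

The three terms come from pairs of index pairs with zero, one and two indices in common. The case $x=0$ proves the first two claims.

Suppose $\lambda x\le1/4$. Since $e^s\le1+s+s^2$ for $s\le1$,

$$Ee^{-\lambda T_g}\le1-\lambda x/2+\lambda^2(x^2+4x+2)\le1-\lambda x/8+2\lambda^2.$$

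Suppose instead that $\lambda x>1/4$, so that $x>128$. Hoeffding's inequality, applied to the projections of the $U_{i,g}$ on $F-F_0$, gives $\Pr(n\|\bar U\|^2\le x/4)\le e^{-x/8}$. Therefore

$$Ee^{-\lambda T_g}\le e^\lambda\big(e^{-\lambda x/4}+e^{-x/8}\big)\le e^{\lambda-\lambda x/4}(1+e^{-8})\le e^{-\lambda x/8}.$$

Multiplying over the groups completes the proof. ∎

**Lemma A2.** *Let $\psi(s)=\max(\sqrt s,s)$. For any prior on $(f_1,\dots,f_G)$ for which the divergences are finite,*

$$nR(n,G)\le C\psi\Big(\frac{D(n,G)}G\Big),\qquad nR(2n,G)\le C\psi\Big(\frac{D(2n,G)-D(n,G)}G\Big).$$

*Proof.* Apply (A1) to $\Psi=\lambda nGL/8-\lambda T$. By Lemma A1, $\lambda nGR/8\le D+2G\lambda^2$. Optimizing over $\lambda\in(0,\lambda_0]$ gives the first bound.

For samples of size $2n$, let $y'$ collect the first $n$ observations of each group, and define $d\Pi'=\{f_0(y')/\bar f(y')\}\,d\Pi$. Then

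$$\mathrm{KL}(\mathbb P\,\|\,\Pi')=D(2n,G)-D(n,G)\ge0.$$

Under $\Pi'$, given the densities, the remaining observations are still independent samples from the $f_g$. Repeat the argument with $\Pi'$ in place of $\Pi$, computing $T$ from these remaining observations. ∎

### A.2 A Littlewood–Offord inequality for thinned sticks

Let $\xi_\theta$ be the distribution function of $\phi(\cdot\mid\theta)$ minus $F_0$. There is $a\in(0,1/2]$ such that

$$2a\le\|\xi_\theta\|\le1\qquad\text{for all }\theta.$$

Otherwise a sequence of Gaussian distribution functions would converge to $F_0$ almost everywhere, hence weakly, and $F_0$ would be Gaussian. This is impossible because $k\ge2$ and finite Gaussian mixtures are identifiable (Teicher, 1963).

By Helly's selection theorem, the set of all $\xi_\theta$ is totally bounded in $L^2(F_0)$. Cover it by finitely many balls of radius $a$ centered in the set, and normalize the centers. This gives unit vectors $e_1,\dots,e_\nu$ such that each $\theta$ satisfies $\langle\xi_\theta,e_r\rangle\ge a$ for some $r$.

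Put $\rho=a/20$ and $J=\min\{j:v_1+\dots+v_j\ge\rho\}$. For $M\ge1$, call the parent **$M$-fine** if

$$\sum_{j\le J}v_j\,\mathbb I_{\{v_j\le1/M\}}\ge\rho/2.$$

Finally, let $\beta=\int\max(\pi,1-\pi)H(d\pi)\in[1/2,1)$.

**Lemma A3.** *For each $\varepsilon>0$ there are $\tau,\delta>0$ such that the following hold for almost every parent and all $M\ge1$.*

*(i) If $\max_{j\le J}v_j\ge\tau$, then $\Pi(\|F_g-F_0\|\le\delta\mid\eta)\le\beta$.*

*(ii) If $\max_{j\le J}v_j<\tau$ and $\eta$ is not $M$-fine, then $\Pi(\|F_g-F_0\|\le\delta/\sqrt M\mid\eta)\le\varepsilon$.*

*Proof.* Take $\tau\le\rho$ and $\delta<a\tau/4$. Drop the subscript $g$ and condition on $\pi$. Define

$$S_j=\prod_{h<j}(1-\ell_hv_h),\qquad X_j=\sum_{h\ge j}\ell_hv_h\prod_{j\le h'<h}(1-\ell_{h'}v_{h'})\,\xi_{\theta_h}.$$

Almost surely $X_1=F-F_0$. Moreover $\|X_j\|\le1$ and $X_j=X_{j+1}+\ell_jv_j(\xi_{\theta_j}-X_{j+1})$, so

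$$\|X_j-X_{j+1}\|\le2v_j.\tag{A3}$$

Switching $\ell_j$ from 0 to 1 changes $X_1$ by

$$S_jv_j(\xi_{\theta_j}-X_{j+1}),\qquad\text{where } S_j\ge1-\rho\ge1/2\ \text{ for } j\le J.\tag{A4}$$

(i) Choose $j\le J$ with $v_j\ge\tau$, and fix all other thinning variables. If $\ell_j=0$ gives $\|X_1\|\le\delta$, then (A3) gives $\|X_{j+1}\|=\|X_j\|\le\delta+2\rho\le a$. The change (A4) then has norm at least $a\tau/2>2\delta$. So at most one value of $\ell_j$ gives $\|X_1\|\le\delta$, and this event has probability at most $\max(\pi,1-\pi)$. Integrate over $\pi$.

(ii) Here $\rho\le\sum_{j\le J}v_j<2\rho$. Among the first $J$ sticks, those larger than $1/M$ number at most $M$ and have sum above $\rho/2$. Put $s=\rho/(8\nu)$. For some $e\in\{e_1,\dots,e_\nu\}$, those of them with $\langle\xi_{\theta_j},e\rangle\ge a$ have sum above $4s$. Order these as $v_{(1)}\ge v_{(2)}\ge\cdots$. There is an index $t$ with

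$$t>s/\tau,\qquad v_{(t)}\ge s/\sqrt{Mt}.\tag{A5}$$

Indeed, their sum would otherwise be at most $(s/\tau)\tau+\sum_{t\le M}s/\sqrt{Mt}\le3s$.

Fix all thinning variables except those of $v_{(1)},\dots,v_{(t)}$. Let $\mathcal F\subseteq\{0,1\}^t$ be the set of patterns giving $\|X_1\|\le\delta/\sqrt M$, and suppose it is nonempty. The vector $X_{J+1}$ does not depend on the pattern, and (A3) gives $\|X_{J+1}\|\le\delta+4\rho$. Using (A3) again, for every pattern in $\{0,1\}^t$ and every $j\le J$,

$$\|X_{j+1}\|\le\delta+8\rho\le a/2.$$

By (A4), switching any free variable from 0 to 1 increases $\langle X_1,e\rangle$ by at least $av_{(t)}/4$. By (A5), a chain in $\mathcal F$ for the coordinatewise order thus has at most $1+8\delta\sqrt t/(as)$ elements. Removing minimal elements repeatedly splits $\mathcal F$ into at most that many antichains.

The LYM inequality (Lubell, 1966) states that an antichain with $n_i$ members having $i$ ones satisfies $\sum_in_i/\binom ti\le1$. The probability of an antichain is therefore at most the largest $\mathrm{Binomial}(t,\pi)$ probability, which is at most $C/\sqrt{t\pi(1-\pi)}$. Using $t>s/\tau$,

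$$\Pi\big(\|X_1\|\le\delta/\sqrt M\mid\eta\big)\le\int\min\Big\{1,\frac{C(\sqrt\tau+\delta)}{\sqrt{\pi(1-\pi)}}\Big\}H(d\pi).$$

The constant does not depend on $\tau,\delta,M$ or $\eta$. By dominated convergence, the integral is at most $\varepsilon$ when $\tau$ is small. ∎

**Lemma A4.** *There are $c_1,c_2,M_0>0$ such that*

$$\Pi(\eta\text{ is }M\text{-fine})\le e^{-c_1M\log M}\qquad(M\ge M_0),\tag{A6}$$

$$\Pi(L\le c_2/M,\ \eta\text{ is not }M\text{-fine})\le e^{-c_2G}\qquad(M\ge1).\tag{A7}$$

*Proof.* An $M$-fine parent has $J\ge\rho M/2$, so $v_1+\dots+v_t<\rho$ for $t=\lceil\rho M/2\rceil-1$. The density of $v_j$ is at most $2\alpha$ on $[0,\rho]$. This event thus has probability at most $(2\alpha\rho)^t/t!$, which gives (A6).

Apply Lemma A3 with $\varepsilon=1/2$. Given a parent that is not $M$-fine, the events $\{\|F_g-F_0\|>\delta/\sqrt M\}$ are independent, each with probability at least $1-\beta$. By Hoeffding's inequality, at least $(1-\beta)G/2$ of them occur, except with probability at most $e^{-(1-\beta)^2G/2}$. This gives (A7). ∎

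### A.3 Bounds on the marginal likelihood

A **template** is a finite sequence of sticks $v_j^*\in(0,1]$ with types $m(j)\in\{1,\dots,k\}$, for $j\le J^*$. Thin it as in (1), with $\pi\sim H$. Let $\omega_j^*$ be the resulting weights and $W_m=\sum_{j:m(j)=m}\omega_j^*$. For independent labels $z_1^0,\dots,z_n^0$ with distribution $w$, define

$$\Lambda(z^0)=E_W\prod_{i=1}^n\frac{W_{z_i^0}}{w_{z_i^0}}.$$

**Lemma A5.** *For every template, with a constant that does not depend on the template,*

$$D\le CJ^*\log\big(Gn/\min_jv_j^*\big)+G\,E[-\log\Lambda(z^0)].$$

*Proof.* Let $\zeta=1/(Gn)$ and write $\theta_m^0=(\mu_m,\sigma_m^2)$. Let $\Theta_m$ be the set of $(\mu,\sigma^2)$ with

$$|\mu-\mu_m|\le\zeta\sigma_m/2,\qquad1+\zeta/2\le\sigma^2/\sigma_m^2\le1+\zeta.$$

Then $P_0(\Theta_m)\ge c\zeta^2$, and for $\theta\in\Theta_m$,

$$\inf_y\frac{\phi(y\mid\theta)}{\phi(y\mid\theta_m^0)}=\frac{\sigma_m}{\sigma}\exp\Big\{-\frac{(\mu-\mu_m)^2}{2(\sigma^2-\sigma_m^2)}\Big\}\ge e^{-\zeta}.$$

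Let $\mathcal N$ be the event that $\theta_j\in\Theta_{m(j)}$ and $e^{-\zeta}v_j^*\le v_j\le v_j^*$ for all $j\le J^*$. A subinterval of $[0,1]$ of length $l$ has $\mathrm{Beta}(1,\alpha)$ probability at least $\min(\alpha l,l^\alpha)$. Hence

$$-\log\Pi(\mathcal N)\le CJ^*\log\big(Gn/\min_jv_j^*\big).$$

On $\mathcal N$, every thinning pattern gives $\omega_j\ge e^{-\zeta}\omega_j^*$ for $j\le J^*$. With $W$ computed from the pattern of group $g$, it follows that

$$f_g\ge e^{-2\zeta}\sum_mW_m\phi(\cdot\mid\theta_m^0).\tag{A8}$$

Let $z_g^0$ be the vector of true component labels in group $g$. By Bayes' formula, for fixed $W$, the ratio $\sum_mW_m\phi(y_{i,g}\mid\theta_m^0)/f_0(y_{i,g})$ is the conditional mean of $W_{z^0_{i,g}}/w_{z^0_{i,g}}$ given $y_{i,g}$. Since the groups are thinned independently,

$$\frac{\bar f(y)}{f_0(y)}\ge e^{-2}\,\Pi(\mathcal N)\prod_gE[\Lambda(z_g^0)\mid y].$$

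Take logarithms and expectations, and apply Jensen's inequality. ∎

**Lemma A6.**

*(a) For any $H$, $\;D\le C(G+\log n)$.*

*(b) If $k=2$ and $H([1/2,1))=1$, then $D\le G\log(1/\beta)+C\log G\,\log(Gn)$.*

*(c) If $\int\pi^{-2\gamma}H(d\pi)<\infty$ for some $\gamma>1$, then $D\le CG\kappa^{-2/3}$ whenever $\kappa$ exceeds a constant.*

*(d) For any $H$, $\;D/G\to0$ as $\kappa\to\infty$, uniformly in $n$.*

*Proof.* (a) Use $k$ sticks $v_m^*=w_m/(w_m+\dots+w_k)$, the $m$th having type $m$. If all are retained, then $W=w$. So $\Lambda\ge\int\pi^kH(d\pi)>0$, and Lemma A5 applies.

(b) Here $\beta=\int\pi H(d\pi)$. Use one stick $w_1$ of type 1, followed by $\lceil\log_2(2G)\rceil$ sticks equal to 1 and of type 2. We have $W=w$ if the first stick and at least one other are retained. Thus $\Lambda\ge\beta\{1-1/(2G)\}$, and Lemma A5 applies.

(c) Put $N=n\kappa^{1/3}$ and $u=n/N=\kappa^{-1/3}$.

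*Step 1: the template.* It consists of stages $s=1,\dots,\lceil N\rceil$. Stage $s$ has $N_s=\lceil Ns^{-\gamma}\rceil$ cycles. Each cycle consists of the sticks $w_1/N_s,\dots,w_k/N_s$, of types $1,\dots,k$. The sticks of each stage sum to one. Since $\gamma>1$, we have $J^*\le CN$. For large $\kappa$ we have $n\le N\le G$, so the first term in Lemma A5 is at most $CN\log G=CGu^2$. It remains to prove that

$$E[-\log\Lambda]\le Cu^2.\tag{A9}$$

*Step 2: moments of the weights.* Drop the stars, and let $Z_m=W_m/w_m-1$ and $\Delta=1-\sum_mW_m$. We claim that

$$E\Delta\le C/N^2,\qquad|EZ_m|\le C/N,\qquad EZ_m^4\le C/N^2.\tag{A10}$$

Condition on $\pi$. Let $s(j)$ be the stage of stick $j$, and $S_j=\prod_{h<j}(1-\ell_hv_h)$. Then

$$ES_j^2\le ES_j\le e^{-\pi(s(j)-1)},\qquad E\Delta\le e^{-\pi N}\le(\pi N)^{-2}.$$

Define $V=\sum_j\omega_j/N_{s(j)}\le1$ and $V'=\pi\sum_jv_jS_j/N_{s(j)}$. The Cauchy–Schwarz and Minkowski inequalities give, respectively,

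$$EV^2\le\sum_j\frac{E\omega_j}{N_{s(j)}^2}\le\sum_{s\ge1}\pi e^{-\pi(s-1)}\frac{s^{2\gamma}}{N^2}\le\frac{C\pi^{-2\gamma}}{N^2},$$

$$(EV'^2)^{1/2}\le\sum_{s\ge1}\pi e^{-\pi(s-1)/2}\frac{s^\gamma}N\le\frac{C\pi^{-\gamma}}N.$$

With $d_j=\mathbb I_{\{m(j)=m\}}-w_m$,

$$w_mZ_m=\sum_j(\ell_j-\pi)v_jS_jd_j+\pi\sum_jv_jS_jd_j-w_m\Delta.$$

Over a cycle of stage $s$, we have $\sum v_jd_j=0$ and $\sum v_j=1/N_s$, while $S_j$ varies by at most the total weight of the cycle. The second term is therefore at most $V$ in absolute value.

The first term is the final value of a mean-zero martingale. Its sum of squared increments is at most $V+V'$, because $(\ell_j-\pi)^2\le\ell_j+\pi$. By Burkholder's (1973) inequality, its fourth moment is at most $CE(V+V')^2$.

As $V,\Delta\in[0,1]$, these estimates give (A10) conditionally on $\pi$, with $C\pi^{-2\gamma}$ in place of $C$. Integrating over $H$ proves (A10).

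*Step 3: truncation.* Let $A=\{\max_m|Z_m|\le1/(2\sqrt n)\}$. By (A10), $\Pr(A^c)\le Cu^2$, which is at most $1/2$ for large $\kappa$. Also

$$E|Z_m|\mathbb I_{A^c}\le8n^{3/2}E\max_{m'}Z_{m'}^4\le Cn^{3/2}/N^2.$$

Write $E_A$ for expectation given $A$, and put $\bar Z_m=E_AZ_m$. Then

$$n\bar Z_m^2\le Cu^2,\qquad nE_AZ_m^2\le Cu,\qquad nE_A\Delta\le Cu^2.\tag{A11}$$

We have $\Lambda\ge\Pr(A)\Lambda_A$, where $\Lambda_A=E_A\prod_i(1+Z_{z_i^0})$. So it suffices to prove (A9) for $\Lambda_A$.

*Step 4: the logarithm.* Since $\sum_mw_mZ_m=-\Delta$,

$$E\Lambda_A=E_A(1-\Delta)^n\ge1-Cu^2.$$

Let $(Z,\Delta)$ and $(Z',\Delta')$ be independent draws from the law given $A$. Put $Y=n\sum_mw_mZ_mZ_m'$, so that $|Y|\le1/4$. By (A11), $EY\le Cu^2$ and $EY^2\le Cu^2$. Hence

$$E\Lambda_A^2=E(1-\Delta-\Delta'+Y/n)^n\le Ee^Y\le1+Cu^2,$$

where the base of the power is positive because it equals $\sum_mw_m(1+Z_m)(1+Z_m')$. It follows that $E(\Lambda_A-1)^2\le Cu^2$.

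Jensen's inequality and the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ give $\log\Lambda_A\ge\sum_i\bar Z_{z_i^0}-Cu$. By (A11),

$$E\Big(\sum_i\bar Z_{z_i^0}\Big)^2\le n\max_m\bar Z_m^2+(nE_A\Delta)^2\le Cu^2.$$

The negative part of $\log\Lambda_A$ thus has second moment at most $Cu^2$. Finally, for all $x>0$,

$$-\log x\le1-x+\tfrac12(x-1)^2+\tfrac12\{(\log x)_-\}^2.$$

Taking $x=\Lambda_A$ and integrating proves (A9).

(d) Use the template of (c). Fix $\pi_0>0$ with $H([\pi_0,1))>0$, and restrict the expectation defining $\Lambda$ to $\pi\ge\pi_0$. The conditioned law satisfies the moment condition, so for large $\kappa$,

$$D/G\le-\log H([\pi_0,1))+C(\pi_0)\kappa^{-2/3}.$$

Let $\kappa\to\infty$ and then $\pi_0\to0$. ∎

## B Proofs of the results in Section 2

### B.1 Proof of Proposition 1

By Lemma A4, for $M\ge\max(M_0,1)$,

$$\Pi(L\le c_2/M)\le e^{-c_1M\log M}+e^{-c_2G}.\tag{B1}$$

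Note that $G$ is large whenever $\kappa$ is.

(i) Take $M=n\kappa=G/\log G\ge\sqrt G$, so that $M\log M\ge G/2$. The right side of (B1) is at most $2e^{-cG}$. By (A2) and Lemma A6(d), $\mathbb P(L\le c_2/M)\le1/2$ for large $\kappa$. Hence $R\ge c_2/(2n\kappa)$.

(ii) Let $N=n\kappa^{1/3}=(Gn^2/\log G)^{1/3}\ge G^{1/6}$. Lemmas A2 and A6(c) give $R\le C/N$. Markov's inequality gives the corresponding upper bound on $L$.

For the lower bound, take $M=tN$ with a constant $t\ge1$. Then $M\log M\ge(t/6)N\log G$. Since $N\log G=G\kappa^{-2/3}$, the right side of (B1) is at most $2\exp\{-(c_1t/6)N\log G\}$ once $\kappa$ exceeds a constant depending on $t$. By (A2) and Lemma A6(c),

$$\mathbb P\Big(L\le\frac{c_2}{tN}\Big)\le\frac{CN\log G+\log2}{(c_1t/6)N\log G-\log2},$$

where $C$ does not depend on $t$. This is as small as desired when $t$ is large, which proves the lower bounds on both $L$ and $R$. ∎

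### B.2 Proof of Proposition 2

Put $x_t=\{D(2^t,G)-D(2^{t-1},G)\}/G\ge0$. By telescoping and Lemma A6(a),

$$\sum_{t=2}^{2G}x_t\le D(2^{2G},G)/G\le C.$$

In particular the $x_t$ are bounded, so the second part of Lemma A2 gives $\{2^tR(2^t,G)\}^2\le Cx_t$. Sum over $t$. ∎

### B.3 Proof of Corollary 1

Let $B=2\kappa_0$ and $G_+=\lceil Bn\log n\rceil$. Since $G_+/(n\log G_+)\to B$, Proposition 1(i) gives

$$nR(n,G_+)\ge c\qquad\text{for all large }n.\tag{B2}$$

For large $G$, the interval $[G,G^2]$ contains at least $\lfloor\log_2G\rfloor$ powers of two, all with exponents between $2$ and $2G$. By Proposition 2, at least half of them satisfy $nR(n,G)\le C/\sqrt{\log G}$. As $\log n\le2\log G$, the claim follows from (B2). ∎

### B.4 Proof of Proposition 3

Take $\tau,\delta$ from Lemma A3 with $\varepsilon=e^{-3}/2$, and let $\mathcal A=\{\max_{j\le J}v_j\ge\tau\}$. For $0<t\le\lambda_0$, define

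$$\Psi_t=tnGL/16-tT,\qquad q_t(\eta)=E_\Pi\big[e^{-tn\|F_1-F_0\|^2/16}\mid\eta\big]\le1.$$

By Lemma A1 and the conditional independence of the groups,

$$E_\Pi[e^{\Psi_t}\mid\eta]\le e^{2Gt^2}q_t(\eta)^G.\tag{B3}$$

Set $\lambda=\lambda_0\log n/\sqrt G\le\lambda_0$. If $b\le1$, then $\lambda n\ge\lambda_0\sqrt{n\log n}$. On $\mathcal A$, Lemma A3(i) therefore gives, for large $n$,

$$q_\lambda(\eta)\le\beta+e^{-\lambda n\delta^2/16}\le\beta(1+1/G).$$

Next, let $M=b_1n$, with $b_1>0$ so small that $\exp\{-\lambda_0\delta^2/(16b_1)\}\le\varepsilon$. If $\eta\notin\mathcal A$ is not $M$-fine, Lemma A3(ii) gives $q_{\lambda_0}(\eta)\le2\varepsilon=e^{-3}$. Take $b=\min(1,c_1b_1/6)$. By (A6), the $M$-fine parents have prior probability at most $e^{-3G}$ for large $n$.

Now put

$$\Psi=\Psi_\lambda\,\mathbb I_{\mathcal A}+(\Psi_{\lambda_0}+G)\,\mathbb I_{\mathcal A^c}.$$

By (B3) and $\beta\ge1/2$,

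$$E_\Pi e^\Psi\le e^{2G\lambda^2+1}\beta^G+2e^{G+2G\lambda_0^2-3G}\le3e^{2G\lambda^2+1}\beta^G.$$

On the other hand,

$$\Psi\ge\Psi_\lambda+(G-|T|)\,\mathbb I_{\mathcal A^c}\ge\Psi_\lambda-T^2/(4G).$$

Lemma A1 thus gives $\mathbb E\Psi\ge\lambda nGR/16-1/2$. Apply (A1) and Lemma A6(b). The terms of order $G$ cancel:

$$\lambda nGR/16\le D+G\log\beta+2G\lambda^2+C\le C(\log n)^2.$$

This proves (4). In particular,

$$nR(n,G_-)\le C\sqrt{\log n/n},\tag{B4}$$

and comparison with (B2) gives the stated ratio.

Finally, the moment condition holds because $\pi\ge1/2$. For $G_+\le G\le c'n^{5/2}/\sqrt{\log n}$ and large $n$, we have $\kappa_0\le\kappa\le c'(n/\log n)^{3/2}$. Proposition 1(ii) gives $nR(n,G)\ge c\,c'^{-1/3}\sqrt{\log n/n}$. This exceeds the bound (B4) when $c'$ is small. ∎

## C Proofs of the results in Sections 3 and 4

### C.1 Proof of Proposition 4

(i) Under $\Pi$, the sticks retained by a group are independent $\mathrm{Beta}(1,\alpha)$ variables. So $K_g$ is distributed as a sum of independent Bernoulli variables with means $\alpha/(\alpha+i-1)$, $i\le n$ (Korwar and Hollander, 1973). Hence $E_\Pi e^{tK_g}\le\exp(Ce^t\log n)$ for $t>0$, and (A1) gives

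$$t\,\mathbb E\Big[\max_gK_g\Big]\le D+\log G+Ce^t\log n.\tag{C1}$$

Take $e^t=2+G/\log n$ and use Lemma A6(a). The resulting bound is $O(\sqrt n)$ when $G\le\sqrt n$, and $O(G/\log n)$ otherwise. This proves the last assertion of (i).

(ii) By Lemma A6(d), $D/G\to0$. Lemma A2 then gives $nR\to0$, so $\mathbb P(L>c_2/n)\to0$. By (A7) with $M=n$, and (A2),

$$\mathbb P(L\le c_2/n,\ \eta\text{ is not }n\text{-fine})\to0.$$

Therefore $\mathbb P(\eta\text{ is }n\text{-fine})\to1$.

Let $\bar\pi=\int\pi H(d\pi)$. A retained stick $j\le J$ has weight at least $v_j/2$. For an $n$-fine parent it follows that

$$E_\Pi[K_g\mid\eta]\ge\bar\pi\sum_{j\le J:\,v_j\le1/n}\big\{1-(1-v_j/2)^n\big\}\ge\frac{\bar\pi n}4\sum_{j\le J:\,v_j\le1/n}v_j\ge\frac{\bar\pi\rho n}8.$$

Under $\Pi$, the variables $K_g/n\in[0,1]$ are independent given $\eta$. By Hoeffding's inequality,

$$\Pi\Big(\eta\text{ is }n\text{-fine},\ \frac1G\sum_gK_g<\frac{\bar\pi\rho n}{16}\Big)\le e^{-cG}.$$

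By (A2), this event also has vanishing $\mathbb P$-probability. ∎

### C.2 Proof of Proposition 5

Take the template of Lemma A6(a) and the corresponding event $\mathcal N$ from the proof of Lemma A5. Independently of $\mathcal N$, all groups retain the first $k$ sticks with prior probability

$$E\pi^{kG}=\frac{\Gamma(a_\pi+kG)\,\Gamma(a_\pi+b_\pi)}{\Gamma(a_\pi)\,\Gamma(a_\pi+b_\pi+kG)}\ge cG^{-b_\pi}.$$

When both events occur, (A8) gives $f_g\ge e^{-2/(Gn)}f_0$ for every $g$. Hence $\bar f(y)\ge(Gn)^{-C}f_0(y)$, and so $D\le C\log(Gn)$.

For $G\ge\log n$ the ratio $\log(Gn)/G$ is bounded, so Lemma A2 gives the bound on the risk. The prior law of each $K_g$ is unchanged, so (C1) with $t=1$ gives the bound on the number of clusters. ∎
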